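# The exact complexity of split variational inequalities on traffic networks with polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for split variational inequalities usually assume that a solution exists. We determine how hard it is to check this in the static two-city traffic model, when the data are rational and each link cost is a polynomial in the link's own flow with nonnegative coefficients. The question is polynomial-time Turing equivalent to PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. Hardness already holds for quadratic costs with one origin–destination pair per city. The upper bound comes from an algorithm that decides solvability and computes the minimum-norm solution to accuracy $\varepsilon$ in $\operatorname{poly}(L)\log\log(1/\varepsilon)$ exact arithmetic operations, where $L$ is the input length. Operations are counted at unit cost. No strict monotonicity or nondegeneracy is assumed, and the dependence on $\varepsilon$ is optimal.

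*Key words and phrases:* Split variational inequality; traffic network equilibrium; minimum-norm solution; PosSLP; Newton's method.

*2020 Mathematics Subject Classification:* 90C33; 90C60; 90B20; 68Q17.

## 1. Introduction

For $j=0,1$, let $\mathbf S(C_j,B_j)$ be the set of points $x\in C_j$ with $\langle B_jx,x'-x\rangle\ge0$ for all $x'\in C_j$. Given a linear operator $F$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [4] asks for an element of

$$\Gamma=\{x\in\mathbf S(C_0,B_0): Fx\in\mathbf S(C_1,B_1)\}.\tag{1.1}$$

The method of [4] converges weakly for co-coercive operators, and Izuchukwu et al. [10] obtained strong convergence for monotone Lipschitz operators. Le Canh Hai [12] gave a self-adaptive inertial method that converges to the minimum-norm element $x^*$ of $\Gamma$, and applied it to the two-city traffic model of Singh, Gibali and Qin [14].

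These convergence theorems assume $\Gamma\neq\emptyset$. For traffic networks this is a real restriction: each city has equilibria, but $F$ must carry one of the first city to one of the second. We ask whether the assumption can be checked, and how fast $x^*$ can be computed when it holds.

For affine link costs, convex quadratic programming answers both questions in polynomial time [11], and for single-commodity flows there is a strongly polynomial algorithm [18]. Congestion costs are usually nonlinear, however. The traffic example in [12] has quadratic costs, and the Bureau of Public Roads (BPR) cost is $a+bv^4$. The ellipsoid method [7] and proximity scaling [9] then give $\varepsilon$-accurate solutions, with bounds polynomial in $\log(1/\varepsilon)$. This does not settle solvability, because $\Gamma$ can be empty by a doubly exponentially small margin (Example 5.2). Nor does Newton's method apply directly: the set of used routes is unknown, route flows are not unique, and a BPR cost has derivative zero at zero flow.

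The right benchmark turns out to be PosSLP. Allender et al. [1] showed that this problem captures polynomial-time computation with exact arithmetic, that it lies in the counting hierarchy, and that the sum-of-square-roots problem reduces to it. It is not known to lie in NP. Exact semidefinite feasibility is PosSLP-hard [17], and threshold questions for extinction probabilities of branching processes are equivalent to PosSLP [5]. We know of no such classification for traffic equilibria, even in one city.

We work with rational data and separable polynomial link costs with nonnegative coefficients. Our contributions are the following.

1. We minimize a separable polynomial with positive quadratic and nonnegative higher coefficients over a rational polytope $\{u\ge0:Au=b\}$. Accuracy $\varepsilon$ takes $\operatorname{poly}(L)\log\log(1/\varepsilon)$ arithmetic operations, whatever the sizes of the coefficients (Theorem 3.1).
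2. We decide whether $\Gamma\ne\emptyset$ in $\operatorname{poly}(L)$ operations, and approximate $x^*$ in $\operatorname{poly}(L)\log\log(1/\varepsilon)$ operations (Theorem 4.1).
3. We show that deciding $\Gamma\neq\emptyset$ is PosSLP-hard. This holds for quadratic costs with one origin–destination (O–D) pair per city, and for pure BPR costs with several pairs and listed routes (Theorem 4.2).
4. Consequently, solvability is equivalent to PosSLP. So is the question whether a given road is used at equilibrium in one city with strictly increasing costs (Corollary 4.1).

Several ingredients are borrowed. We use the proximity argument of Hochbaum and Shanthikumar [9] and the coefficient reduction of Frank and Tardos [6]. Revealing positive variables one scale at a time follows Végh [18]. Ye [19] combined bisection on exponents with Newton's method in one variable, and [5] uses Newton's method to prove a PosSLP upper bound. Our single-pair network adapts the realization of diagonally dominant matrices by resistor networks [15].

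Section 2 collects the tools, and Section 3 presents and analyses the algorithm. Section 4 treats the two-city problem. Section 5 gives two examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its operator norm. A rational number is *short* if its encoding length is polynomial in the input length. Degrees of polynomials are counted in unary.

**Definition 2.1.** An *operation* is a step of a Turing machine, or an addition, subtraction, multiplication, division or comparison of exactly stored rationals of any length.

**Definition 2.2** (see [1]). A *straight-line program* defines integers $g_0=1,g_1,\dots,g_q$, each later one being the sum, difference or product of two earlier ones. PosSLP asks whether $g_q>0$.

**Lemma 2.1** (see [1]). *A decision problem solvable with polynomially many operations lies in $\mathrm P^{\mathrm{PosSLP}}$.*

Indeed, one keeps straight-line programs for the numerator and denominator of every stored number.

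**Lemma 2.2** (see [6]). *Given $w\in\mathbb Q^n$ and an integer $N\geq 2$, one can find in $\operatorname{poly}(n,\log N)$ operations a vector $\tilde w\in\mathbb Z^n$ of encoding length $\operatorname{poly}(n,\log N)$ such that $\operatorname{sign}\langle\tilde w,z\rangle=\operatorname{sign}\langle w,z\rangle$ for all $z\in\mathbb Z^n$ with $\|z\|_1<N$.*

**Lemma 2.3** (see [7, Chapter 6]). *Suppose that a pointed polyhedron is defined by inequalities with short coefficients and has a polynomial-time separation routine. For a short linear objective with finite minimum, an optimal vertex can be found in polynomial time.*

**Lemma 2.4** (see [2, Theorem 14.16]). *Suppose that a real number $\gamma\neq0$ is defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients, length $L$ and at most three quantifier blocks. Then $|\gamma|\ge2^{-2^{\operatorname{poly}(L)}}$.*

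This follows from the cited bounds for quantifier elimination and Cauchy's bound on roots.

A nonzero vector of a subspace is *elementary* if its support is minimal. Let $A$ be an integer matrix, and let $\kappa\ge1$ bound the absolute values of its subdeterminants. By Cramer's rule, each elementary vector of $\ker A$, $\ker A^{\mathsf T}$ or $\ker[A\ \ I]$ is a multiple of an integer vector with entries bounded by $\kappa$. Hadamard's inequality provides a short $\kappa$.

**Lemma 2.5** (see [13]). *Every vector $z$ of a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of $z$.*

**Lemma 2.6** (compare [9, 16]). *Let $\psi_i$ be strictly convex functions on intervals. If $u$ and $u'$ minimize $\sum_i\psi_i(u_i)$ subject to $Au=c$ and $Au'=c'$ respectively, then $\|u-u'\|\le\kappa\|c-c'\|_1$.*

*Proof.* Decompose $(u'-u,c-c')\in\ker[A\ \ I]$ by Lemma 2.5 into vectors $(g,h)$. Suppose that one has $h=0$. Then $u+g$ and $u'-g$ are feasible for the respective problems, and convexity gives

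$$\psi_i(u_i+g_i)+\psi_i(u_i'-g_i)\le\psi_i(u_i)+\psi_i(u'_i).$$

So $u+g$ is a second minimizer, which is impossible. Hence every summand satisfies $\|g\|\le\kappa\|h\|_1$. The norms $\|h\|_1$ add up to $\|c-c'\|_1$. ∎

## 3. Main Results

We consider the program

$$\min\Big\{\Phi(u)=\sum_{i=1}^n\varphi_i(u_i):u\in P\Big\},\qquad P=\{u\ge0:Au=b\}.\tag{3.1}$$

**Assumption 3.1.**

(C1) $A$ and $b$ are integral, and $P$ is nonempty and bounded.

(C2) $\varphi_i(v)=\sum_{k=1}^dw_{ik}v^k$ with rational coefficients, where $w_{i2}>0$ and $w_{ik}\ge0$ for $k>2$.

Let $u^*$ be the unique minimizer. In this section $L$ is $d$ plus the encoding length of $(A,b)$. The coefficients $w_{ik}$ are given as stored numbers and need not be short. Fix short powers of two

$$\chi\ge1+\kappa\sum_{i,j}|A_{ij}|,\qquad K\ge16d\chi^2 .$$

### 3.1. The Proposed Algorithm

We first need a solver of modest accuracy whose cost does not depend on the coefficients.

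**Proposition 3.1.** *Let $Q=\{z:Az=c,\ \underline z\le z\le\overline z\}$ be nonempty, with short integer data. Let $\psi_i$ be rational polynomials of degree at most $d$, strictly convex on $[\underline z_i,\overline z_i]$, and let $z^*$ minimize $\sum_i\psi_i(z_i)$ on $Q$. A point of $Q$ within $2^{-s}$ of $z^*$ can be found in $\operatorname{poly}(L,s)$ operations.*

*Proof.* Choose a power of two $h$ with $2^{-s-1}<n\kappa h\le2^{-s}$. Let $\hat\psi_i$ be the piecewise linear interpolant of $\psi_i$ on the grid $h\mathbb Z$, and let $\hat z$ minimize $\sum_i\hat\psi_i$ on $Q$.

We claim that $\|\hat z-z^*\|\le n\kappa h$. Otherwise Lemma 2.5 gives an elementary summand $g\in\ker A$ of $\hat z-z^*$ with $\|g\|>\kappa h$. All nonzero entries of $g$ then exceed $h$ in absolute value. For $g_i\ne0$, let $s_i$ be the one-sided slope of $\hat\psi_i$ at $\hat z_i$ on the side facing $z_i^*$. Since $|\hat z_i-z_i^*|>h$, strict convexity gives $g_is_i>g_i\psi_i'(z_i^*)$. The direction $g$ is feasible at $z^*$, so

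$$\sum_ig_is_i>\sum_ig_i\psi_i'(z^*_i)\ge0.$$

Thus $-g$ is a feasible descent direction at $\hat z$, a contradiction.

It remains to find $\hat z$. Call a vertex of the intersection of $Q$ with a grid cell a *cell vertex*. Some cell vertex is optimal, and all cell vertices have length $\operatorname{poly}(L,s)$. Let $w$ be the vector of coefficients of the $\psi_i$. The following quantities are linear forms in $w$ with rational coefficients of length $\operatorname{poly}(L,s)$:

- the difference between the values of $\sum_i\hat\psi_i$ at two cell vertices;
- a second difference of some $\psi_i$ on its grid.

Clear denominators, and use Lemma 2.2 to replace $w$ by a vector $\tilde w$ of polynomial length that preserves the signs of all these forms. The new interpolants $\tilde\psi_i$ are convex, and their sum has the same optimal cell vertices.

Now minimize $\sum_i\tau_i$ over $\{(z,\tau):z\in Q,\ \tau_i\ge\tilde\psi_i(z_i)\}$ by Lemma 2.3. Separation only requires locating the cell of $z$. A vertex of this polyhedron projects to a cell vertex, which serves as $\hat z$. ∎

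Suppose that the indices are split into $J$ and $I$, and that $y\in P$ satisfies $y_I=0$ and $y_i\ge r>0$ on $J$. The set $\{u\in P:\|u-y\|\le r\}$ consists of the points $y+rz$ with

$$Az=0,\qquad -1\le z_i\le1\ \ (i\in J),\qquad 0\le z_i\le1\ \ (i\in I).$$

These constraints are short even when $y$ and $r$ are not. Proposition 3.1 therefore yields a point $\operatorname{Loc}(y,r,\tau)\in P$ within $r\tau$ of the minimizer of $\Phi$ on this set, in $\operatorname{poly}(L,\log(1/\tau))$ operations. We call $r$ *accepted* if $\|\operatorname{Loc}(y,r,1/8)-y\|\le3r/4$, and *rejected* otherwise.

**Algorithm 3.1.** Newton's method with a search over scales

**Initialization.** Given $\ell\ge1$, compute $2^{-2^k}$ for $0\le k\le\ell$, and put $\varepsilon=2^{-2^\ell}$ and $\sigma=1/\chi$. Use Proposition 3.1, with the valid bounds $0\le u_i\le\kappa\|b\|_1$, to find $v\in P$ such that

$$\|v-u^*\|\le\sigma(8K)^{-n-1}.\tag{3.2}$$

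**Step 1 (Find a gap).** Among the numbers $\theta=\frac\sigma4(8K)^{-k}$, $0\le k\le n$, choose one for which no coordinate of $v$ lies in $(\theta/(2K),3\theta)$. Put $J=\{i:v_i\ge3\theta\}$, and let $I$ be its complement.

**Step 2 (Newton steps).** Add to $v_J$ the solution of $A_Jz=A_Iv_I$ of least Euclidean norm, and replace $v_I$ by $0$. From this point take $\ell$ Newton steps for minimizing $\Phi$ on $\{u:Au=b,\ u_I=0\}$. Call the result $y$.

**Step 3 (Find the next scale).** If $\theta\varepsilon$ is accepted, return $y$. Otherwise bisect geometrically between $\theta$ and $\theta\varepsilon$, keeping the upper end accepted and the lower end rejected. After $\ell$ tests this gives an accepted $r\le\theta$ such that $r/2\ge\theta\varepsilon$ is rejected.

**Step 4 (Refine).** Put $\sigma=r/(8\chi)$ and $v=\operatorname{Loc}\big(y,r,(8K)^{-n-1}/(8\chi)\big)$. Go to Step 1.

**Remark 3.1.** Step 2 treats the coordinates known to be positive. Step 3 measures the largest of the others, which may be doubly exponentially smaller. Each pass therefore reveals a new positive coordinate.

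### 3.2. Convergence Analysis

The next three lemmas concern a pass that starts with $v\in P$, $\sigma\le1/\chi$ and (3.2).

**Lemma 3.1.** *Step 1 is well defined, and $J$ contains every $i$ with $u_i^*\ge\sigma$. Moreover, $b\in\operatorname{range}A_J$ and*

$$u_i^*\ge2\theta\ \ (i\in J),\qquad\|u_I^*\|\le\theta/K,\qquad\|v-u^*\|\le\theta/(2K).\tag{3.3}$$

*Proof.* The $n+1$ candidate intervals are disjoint, so one contains no coordinate of $v$. The last inequality in (3.3) follows from (3.2), and it implies the other two. As $\theta/K<\sigma$, every index with $u_i^*\geq\sigma$ lies in $J$.

If $b\notin\operatorname{range}A_J$, some integer elementary vector $\lambda\in\ker A_J^{\mathsf T}$ with $\|\lambda\|\le\kappa$ has $\langle\lambda,b\rangle\neq0$. Then

$$1\le|\langle\lambda,b\rangle|=|\langle\lambda,A_Iu_I^*\rangle|\le\chi\|u_I^*\|<1,$$

which is absurd. ∎

**Lemma 3.2.** *The function $\Phi$ has a minimizer $u^J$ on $\{u\in P:u_I=0\}$. Step 2 is well defined, $y\in P$, $y_i\ge\theta$ on $J$, and*

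$$\|u^J-u^*\|\le\chi\|u_I^*\|,\qquad\|y-u^J\|\le\theta\varepsilon/8,\qquad\|y-u^*\|\le\theta/2.\tag{3.4}$$

*Proof.* The system $A_Jz=A_Iv_I=b-A_Jv_J$ is solvable by Lemma 3.1. Comparing it with the homogeneous system, Lemma 2.6 gives $\|z\|\le\chi\|v_I\|\le\chi\theta/(2K)$. The corrected point $v'$ thus satisfies $\|v'-u^*\|\le\chi\theta/K$. By (3.3) it belongs to $P$, so $u^J$ exists.

The vectors $u_J^J$ and $u^*_J$ minimize $\sum_{i\in J}\varphi_i$ over nonnegative vectors, with right-hand sides $b$ and $b-A_Iu_I^*$. Lemma 2.6 gives the first inequality in (3.4). Hence

$$u_i^J\ge\theta\ \ (i\in J),\qquad\|v'-u^J\|\le2\chi\theta/K\le\theta/(8d\chi).$$

Consider a Newton step from a point $u=u^J+e$ of the affine space with $\|e\|\le\theta/(8d\chi)$, and let $e^+$ be the new error. Working in the coordinates $J$, put $H=\operatorname{diag}(\varphi_i''(u_i))$ and

$$\rho_i=\int_{u_i^J}^{u_i}\Big(1-\frac{\varphi_i''(s)}{\varphi_i''(u_i)}\Big)\,ds.$$

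Both $\nabla\Phi(u^J)$ and $\nabla\Phi(u)+H(e^+-e)$ are orthogonal to $\ker A_J$. Subtracting shows that $H(e^+-\rho)\perp\ker A_J$. Therefore $e^+-\rho$ minimizes $\sum_i H_{ii}z_i^2$ subject to $A_Jz=-A_J\rho$, and Lemma 2.6 yields $\|e^+\|\le\chi\|\rho\|$.

The polynomial $\varphi_i''$ has nonnegative coefficients. So $|s/u_i-1|\le\xi\le1/d$ implies

$$|\varphi_i''(s)/\varphi_i''(u_i)-1|\le(1+\xi)^d-1\le2d\xi.$$

Since $u_i\ge\theta/2$, we may take $\xi=2\|e\|/\theta$. This gives

$$\frac{4d\chi}{\theta}\|e^+\|\le\Big(\frac{4d\chi}{\theta}\|e\|\Big)^2 .$$

The quantity in parentheses starts at most $1/2$, so it is at most $\varepsilon$ after $\ell$ steps. This proves the second inequality in (3.4). The remaining claims follow from the first two inequalities and (3.3). ∎

**Lemma 3.3.** *Let $0<r\le\theta$. If $r$ is accepted, then $\|y-u^*\|\le r$. If $r$ is rejected, then $\|y-u^*\|>r/2$. In particular, $\theta$ is accepted. If the pass reaches Step 4, then $\|u_I^*\|>r/(8\chi)$ for the radius $r$ used there.*

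*Proof.* If $r$ is accepted, the minimizer on $\{u\in P:\|u-y\|\le r\}$ lies within $7r/8$ of $y$. It is then a local minimizer on $P$, and so equals $u^*$. If $\|y-u^*\|\le r/2$, the minimizer on this set is $u^*$, and the computed point lies within $5r/8$ of $y$. So $r$ is accepted. By (3.4) this applies to $r=\theta$.

In Step 4 the radius $r/2\ge\theta\varepsilon$ has been rejected. Hence

$$\chi\|u_I^*\|\ge\|u^J-u^*\|>r/4-\theta\varepsilon/8>r/8.\qquad∎$$

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 3.1 returns $y\in P$ with $\|y-u^*\|\le2^{-2^\ell}$ after $\operatorname{poly}(L)\cdot\ell$ operations. The bound does not depend on the coefficients $w_{ik}$.*

*Proof.* In Step 4 the radius $r$ is accepted, so the minimizer approximated there is $u^*$. Thus (3.2) is restored, with a smaller $\sigma$, and the lemmas apply to every pass.

Every index of $J$ has $u_i^*\ge2\theta\ge r/(8\chi)$. By Lemma 3.3, some index of $I$ also has $u_i^*\ge r/(8\chi)$. Lemma 3.1 shows that the next set $J$ is strictly larger. There are therefore at most $n+1$ passes.

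Each pass solves $O(\ell)$ linear systems and calls Proposition 3.1 $O(\ell)$ times, with $s\le\operatorname{poly}(L)$. At termination, Lemma 3.3 gives $\|y-u^*\|\le\theta\varepsilon\le\varepsilon$. ∎

## 4. Application

### 4.1. The Two-City Model

For $j=0,1$, let $C_j\subset\mathbb R_+^{n_j}$ be a nonempty polytope given by rational linear constraints. Let $\Delta_j$ be a $0$–$1$ link–route incidence matrix. Each link $e$ has a cost $t_{j,e}$, a polynomial in its own flow with nonnegative rational coefficients. Put

$$B_jx=\Delta_j^{\mathsf T}t_j(\Delta_jx),$$

and let $F$ be a rational matrix. From now on $L$ is the encoding length of all these data.

This includes the model of [12, Section 4] at a fixed time, with its demand and capacity constraints, whenever its data are of this form. Constant costs are allowed. The coordinates may also be the link flows of the individual O–D pairs, in which case routes need not be listed.

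The set $\mathbf S(C_j,B_j)$ consists of the minimizers on $C_j$ of the Beckmann potential [3]

$$\Phi_j(x)=\sum_e\int_0^{(\Delta_jx)_e}t_{j,e}(v)\,dv.$$

If all link costs are strictly increasing, the equilibrium link flows are unique.

**Theorem 4.1.** *For the model above:*

1. *Whether $\Gamma\ne\emptyset$ can be decided in $\operatorname{poly}(L)$ operations.*
2. *If $\Gamma\neq\emptyset$, a point of $C_0$ within $2^{-2^\ell}$ of the element $x^*\in\Gamma$ of least Euclidean norm can be computed in $\operatorname{poly}(L)\cdot\ell$ operations.*
3. *If $\Gamma\neq\emptyset$, the sign at $x^*$ of a rational affine function, included in the input, can be computed in $\operatorname{poly}(L)$ operations.*

*Proof.* The letter $C$ denotes varying explicit bounds of the form $2^{\operatorname{poly}(L)}$. Choose a short $R$ bounding $\|Fx-y\|$ on $C_0\times C_1$, and minimize

$$\Psi=\Phi_0(x)+\Phi_1(y)+\|a\|_2^2+\|a'\|_2^2$$

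subject to $x\in C_0$, $y\in C_1$, $Fx-y=a-a'$ and $0\le a_i,a_i'\le R$. Put

$$\gamma=\min\Psi-\min_{C_0}\Phi_0-\min_{C_1}\Phi_1\ge0.\tag{4.1}$$

Then $\gamma=0$ if and only if $\Gamma\ne\emptyset$. In that case $\Gamma$ is the set of $x$-parts of the minimizers of $\Psi$.

Introduce link flows and slacks as variables. Each of the three programs then has the form (3.1), with variable vector $u$ and some degree $d\ge 2$, except that some $w_{i2}$ may vanish.

(1) Adding $\nu\|u\|_2^2$ ensures (C2) and changes each optimal value by at most $C\nu$. The objectives are $C$-Lipschitz on their polytopes. With $\nu=2^{-2^\ell}$, Theorem 3.1 therefore gives $\gamma$ to within $C2^{-2^\ell}$. By Lemma 2.4, some $\ell\le\operatorname{poly}(L)$ suffices to distinguish $\gamma=0$ from $\gamma>0$.

(2) Let $U^*$ be the set of minimizers of $\Psi$, and let $u^*\in U^*$ have $x$-part $x^*$. We first show that every feasible $u$ with $\xi=\Psi(u)-\Psi(u^*)\le1$ satisfies

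$$\operatorname{dist}(u,U^*)\le C\xi^{1/d}.\tag{4.2}$$

Let $\mathcal N$ be the set of variables that enter $\Psi$ nonlinearly, and let $\lambda(u)$ be the linear part of $\Psi$ in the other variables. For $s,s'\ge0$ and $k\ge2$,

$$s^k-s'^k-ks'^{k-1}(s-s')\ge|s-s'|^k.$$

Together with $\langle\nabla\Psi(u^*),u-u^*\rangle\ge0$, this gives $\|u_{\mathcal N}-u_{\mathcal N}^*\|\le C\xi^{1/d}$. It follows that $|\lambda(u)-\lambda(u^*)|\le C\xi^{1/d}$.

In particular, $U^*$ is cut out of the feasible set by the equations $u_{\mathcal N}=u^*_{\mathcal N}$ and $\lambda(u)=\lambda(u^*)$, whose left-hand sides have short coefficients. Append them to $A$, and apply Lemma 2.6 to the squared distance from $u$ on the nonnegative orthant. This proves (4.2).

Now let $u_\nu$, with $x$-part $x_\nu$, minimize $\Psi+\nu\|x\|_2^2+\nu^2\|u\|_2^2$, where $0<\nu\le1/C$. Comparison with $u^*$ gives

$$\Psi(u_\nu)-\Psi(u^*)\le C\nu,\qquad\|x_\nu\|_2^2\le\|x^*\|_2^2+C\nu.$$

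By (4.2), some $x'\in\Gamma$ lies within $C\nu^{1/d}$ of $x_\nu$. Since $x^*$ is the projection of $0$ onto the convex set $\Gamma$,

$$\|x'-x^*\|_2^2\le\|x'\|_2^2-\|x^*\|_2^2\le C\nu^{1/d}.$$

Thus $\|x_\nu-x^*\|\le C\nu^{1/(2d)}$. Take $\nu=2^{-2^{\ell'}}$ with $\ell'=\ell+O(\log L)$, and approximate $u_\nu$ by Theorem 3.1.

(3) The point $x^*$ is definable with three quantifier blocks. Combine (2) with Lemma 2.4. ∎

### 4.2. Circuits as Layers of Squares

Fix a straight-line program with $q$ gates and output $g$. Replacing $g$ by $2g-1$ if necessary, we assume $g\ne0$. Squares of vectors are taken coordinatewise.

**Lemma 4.1.** *Given $N\geq1$, put $T=N+q+1$. One can construct in time $\operatorname{poly}(N,q)$ index sets $S_0,\dots,S_T$, integer matrices $W_j\in\mathbb Z^{S_j\times S_{j-1}}$ and an index $k_*\in S_T$ with the following properties.*

1. *$S_0,\dots,S_N$ are singletons, and $W_1=\dots=W_N=(1)$.*
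2. *All absolute row and column sums are at most some $\omega\le\operatorname{poly}(q)$, independent of $N$.*
3. *If $w^0=1$ and $w^j=W_j(w^{j-1})^2$, then $w^T_{k_*}$ is a positive integer multiple of $g$.*

*Proof.* Put $c_0=1$ and $c_{j+1}=4c_j^2$. Layer $N+1+j$ holds the numbers $c_j(g_a\pm g_b)$ for $0\le a,b\le j$. For $j=0$ these are $2$ and $0$, which are multiples of $(w^N)^2=1$. Next,

$$c_{j+1}g_ag_b=\big(c_j(g_a+g_b)\big)^2-\big(c_j(g_a-g_b)\big)^2.$$

Taking $b=0$ gives $c_{j+1}g_a$. So $c_{j+1}g_{j+1}$, and every entry of the next layer, is an integer combination of squares from the present layer, with total weight at most $8$. Let $k_*$ index $c_q(g_q+g_q)$. ∎

In a network, each layer also acts back on the preceding one. The first $N$ layers make the signal so small that this feedback cannot change the final sign.

Let $S$ be the disjoint union of the $S_j$, and let $e_0$ be the unit vector of the index in $S_0$. For $u\in\mathbb R^S$, write $u^j$ for its part in $S_j$ and $m_j=\|u^j\|$. Terms referring to layers $-1$ and $T+1$ are zero. Given $M\ge1$, put

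$$\eta=\frac1{100\,\omega},\qquad\delta=\frac{\eta}{100M},$$

and take $N$ so large that

$$8\cdot3^{q+1}M\,2^{-2^N}<\eta^{2^{q+1}}.\tag{4.3}$$

For fixed $M$, some $N=O(q+1)$ suffices.

**Lemma 4.2.** *Let $\Theta:[-1,1]^S\to\mathbb R^S$ be continuous and satisfy*

$$\|\Theta(u)^j-\eta W_j(u^{j-1})^2\|\le M\big(m_{j-1}^3+m_j^2+m_{j+1}^2\big),\qquad0\le j\le T.\tag{4.4}$$

*Then $u=\delta e_0+\Theta(u)$ has a solution with $\|u\|\le2\delta$. For this solution, $u_{k_*}$ has the sign of $g$, and $|u_{k_*}|\le2^{-2^N}$.*

*Proof.* For $\|u\|\le2\delta$ we have $\|\Theta(u)\|\le16M\delta^2<\delta$. Brouwer's theorem gives a solution in this cube, and it has $u^0>0$. Note that $Mm_j\le1/50$.

Let $j\ge1$ and suppose that $m_{j+1}\le m_j$, as is true for $j=T$. Then (4.4) gives $m_j\le\frac{51}{50}m_{j-1}^2+\frac1{25}m_j$. By downward induction,

$$m_j\le2m_{j-1}^2\le m_{j-1}\qquad(1\le j\le T).$$

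Substituting this into (4.4) yields

$$\|u^j-\eta W_j(u^{j-1})^2\|\le2Mm_{j-1}^3.\tag{4.5}$$

For $1\le j\le N$ we get $u^j\ge(\eta-4M\delta)(u^{j-1})^2>0$. Also $2m_N\le(4\delta)^{2^N}$. Hence $\rho=u^N$ lies in $(0,2^{-2^N}]$, and $|u_{k_*}|\le\rho$.

For $0\le k\le q+1$, define

$$\hat u^k=\rho^{-2^k}u^{N+k},\qquad z^k=\eta^{2^k-1}w^{N+k},\qquad\epsilon_k=\|\hat u^k-z^k\|.$$

Then $z^0=\hat u^0=1$ and $z^{k+1}=\eta W_{N+k+1}(z^k)^2$, so $\|z^k\|\le1$. As long as $\epsilon_k\le1$, (4.5) implies $\epsilon_{k+1}\le3\epsilon_k+16M\rho$. Induction and (4.3) give

$$\epsilon_k\le8(3^k-1)M\rho<\eta^{2^{q+1}}.$$

The coordinate $z^{q+1}_{k_*}$ has the sign of $g$, and its absolute value is at least $\eta^{2^{q+1}-1}$. So $u_{k_*}$ has the same sign. ∎

### 4.3. Hardness and Classification

Fix an integer $p\ge2$. A *$p$-link* has cost $a+bv^p$ and an *affine link* has cost $a+bv$, in both cases with $a,b>0$. The feasible sets in this subsection have demand constraints only.

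**Lemma 4.3.** *From the program one can construct in polynomial time a network of either of the following kinds, together with a marked link whose equilibrium flow exceeds $1$ if $g>0$ and is less than $1$ if $g<0$.*

(a) *An acyclic network of affine links and $p$-links with one O–D pair. All its O–D paths are routes, and each has at most four links.*

(b) *A network of $p$-links with two listed routes for each O–D pair.*

*Proof.* In both constructions (4.4) will hold with an integer $M$ depending only on $p$. This fixes $\delta$ and $N$.

**(a)** Put $\beta=(p-1)/4$ and

$$h(s)=\frac{(1+s)^p-1-ps}{2p}=\beta s^2+O(|s|^3).$$

Let $E$ be the symmetric matrix indexed by $S$ whose block $(j,j-1)$ is $-\eta W_j/\beta$, and whose other blocks on or below the diagonal vanish. Then $\|E\|\le1/10$, and $\Theta(u)=-(I+E)h(u)$ satisfies (4.4). Let $u$ be given by Lemma 4.2. Define the symmetric rational matrix

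$$Y=4(I+E)(I-E)^{-1}.$$

It satisfies $\|Y-4I\|<1$ and $2Y^{-1}=(I+E)^{-1}-\frac12I$.

The network has an origin $\mathsf o$, a destination $\mathsf d$, and nodes $k^+,k^-$ for each $k\in S$. Each affine link is assigned a conductance $G_e>0$. The links are as follows.

- For each $k$, there is a *port* $k^+\to k^-$.
- For each $k$, there are four affine links $\mathsf o\to k^\pm$ and $k^\pm\to\mathsf d$, each of conductance $\frac12\big(Y_{kk}-2\sum_{l\neq k}|Y_{kl}|\big)>0$.
- For each $k<l$ with $Y_{kl}\neq0$, put $\varsigma=-\operatorname{sign}Y_{kl}$ and add nodes $n_{kl}^\pm$. Add six affine links $k^\pm\to n_{kl}^\pm$, $l^\pm\to n_{kl}^{\pm\varsigma}$ and $n_{kl}^\pm\to\mathsf d$, each of conductance $3|Y_{kl}|$.

Send one unit along every route that avoids the ports, and one unit along each route $\mathsf o\to k^+\to k^-\to\mathsf d$. This defines the demand and a link flow $\bar f\ge1$ that equals $1$ on the ports.

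Give the nodes $\mathsf o,k^+,k^-,n_{kl}^\pm,\mathsf d$ the potentials $\bar\pi=0,\Lambda,2\Lambda,3\Lambda,4\Lambda$ respectively. Put $c=\delta(I+E)^{-1}e_0$. The costs are

$$t_e(f)=\bar\pi(\text{head}(e))-\bar\pi(\text{tail}(e))+\frac{f-\bar f_e}{G_e}\quad\text{on affine links},$$

$$t_k(f)=\Lambda-c_k+\frac{f^p-1}{2p}\quad\text{on port }k.$$

A sufficiently large short $\Lambda$ makes all constant terms positive.

We now exhibit the equilibrium. Put $v=-Y^{-1}u$ and

$$V(\mathsf o)=V(\mathsf d)=0,\qquad V(k^\pm)=\pm v_k,\qquad V(n_{kl}^\pm)=\pm(v_k+\varsigma v_l)/3.$$

Change $\bar f$ by $u_k$ on port $k$, and by $G_e\big(V(\text{tail}(e))-V(\text{head}(e))\big)$ on each affine link. All changes are at most $4\delta$ in absolute value, so the flow stays positive.

The changes balance at $n_{kl}^\pm$ by the definition of $V$, and they cancel in pairs at $\mathsf o$ and $\mathsf d$. The link from $k^+$ to $n^+_{kl}$ gains $2|Y_{kl}|v_k+Y_{kl}v_l$, and the same formula with $k,l$ exchanged holds at $l^+$. So the net additional outflow at $k^\pm$ is $\pm(Yv+u)_k=0$. The new flow is therefore feasible.

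Put $\pi=\bar\pi-V$. Every affine link now costs $\pi(\text{head})-\pi(\text{tail})$. The same holds for the ports precisely when

$$-c+\tfrac12u+h(u)=2v=-(I+E)^{-1}u+\tfrac12u.$$

This is the equation $u=\delta e_0+\Theta(u)$. All routes thus have equal cost, and any decomposition of the flow into routes is an equilibrium. Mark port $k_*$, which carries $1+u_{k_*}$.

**(b)** Each $k\in S$ is an O–D pair with demand $2$. Its two routes $k^\pm$ carry flows $1\pm u_k$.

For each nonzero entry $W_{lk}$ of one of the matrices $W_j$, put

$$\varsigma=-\operatorname{sign}W_{lk},\qquad c_{lk}=\frac{\eta|W_{lk}|}{p(p-1)2^{p-2}}.$$

Create two links of cost $1+c_{lk}v^p$. The first is shared by routes $k^+$ and $l^\varsigma$, and the second by $k^-$ and $l^\varsigma$. Their loads are $2\pm u_k+\varsigma u_l$.

Order all shared links, and complete each route to a path by inserting private $p$-links. Choose these so that their total cost on $k^\pm$ is $a_k^\pm+b_kv^p$, with constants to be fixed below.

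Let $D_k(u)$ be the cost of $k^+$ minus the cost of $k^-$. Up to a constant, the two links belonging to $W_{lk}$ contribute

$$p2^pc_{lk}u_l-\eta W_{lk}u_k^2+O\big(c_{lk}(u_l^2+|u_k|^3)\big)\quad\text{to }D_l,$$

$$p2^pc_{lk}u_k+O\big(c_{lk}(u_k^2+u_l^2)\big)\quad\text{to }D_k.$$

Here we used that the first contribution is even in $u_k$ and the second is odd in $u_k$. The private links contribute $a_k^+-a_k^-+2pb_ku_k+O(b_k|u_k|^3)$ to $D_k$.

The linear coefficients contributed to any $D_k$ by shared links total at most $8\eta\omega<1$. Choose $b_k>0$ so that the full coefficient of $u_k$ is $1$, and choose $a_k^\pm>0$ so that $D(0)=-\delta e_0$. Then

$$D(u)=u-\delta e_0-\Theta(u),$$

where $\Theta$ satisfies (4.4). Lemma 4.2 gives a zero of $D$ with all route flows positive, and this is an equilibrium. Mark a private link of route $k_*^+$. ∎

**Theorem 4.2.** *For every fixed $p\ge2$, PosSLP reduces in polynomial time, by many-one reductions, to each of the following questions.*

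1. *Is a given link used at equilibrium in one city?*
2. *Is $\Gamma\neq\emptyset$?*

*The first city can be of kind (a), or it can consist entirely of $p$-links, with listed routes. The second city can consist of two identical parallel $p$-links, and $F$ can have entries in $\{0,\frac12,1\}$.*

*Proof.* Let $t_*$ be the cost of the marked link in Lemma 4.3. Add a parallel link of cost $t_*(1)+v^p$. For each route through the marked link, add the route that uses the new link instead.

If $g<0$, the marked link costs less than $t_*(1)$ at the old equilibrium. That flow remains an equilibrium, and by uniqueness of link flows the new link is never used.

Suppose that $g>0$ and that some equilibrium avoids the new link. It is then an equilibrium of the old network, so the marked link costs more than $t_*(1)$. A new route is strictly cheaper than a used one, which is a contradiction. Hence the new link is used if and only if $g>0$.

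Let the second city have two parallel links of cost $1+v^p$, and let its demand be the total demand of the first city. Its only equilibrium is the even split. Let the column of $F$ be $(\frac12,\frac12)^{\mathsf T}$ for each old route and $(1,0)^{\mathsf T}$ for each new route. Then $Fx$ is the even split exactly when $x$ avoids the new link. Thus $\Gamma\ne\emptyset$ if and only if $g<0$. To decide whether an integer $g'$ is positive, apply this to $g=1-2g'$. ∎

**Corollary 4.1.** *In the model of Section 4.1, deciding whether $\Gamma\ne\emptyset$ is polynomial-time Turing equivalent to PosSLP. This remains true if the costs have degree at most two, or if all costs have the BPR form $a+bv^4$. The same statements hold for deciding whether a link is used at equilibrium in one city with strictly increasing costs. If all costs have degree at most one, deciding whether $\Gamma\neq\emptyset$ is in $\mathrm P$.*

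*Proof.* The lower bounds are Theorem 4.2. The upper bounds follow from Theorem 4.1 and Lemma 2.1; for one city take $F=0$ and $C_1=\{0\}$. For degree at most one, the three minima in (4.1) are values of convex quadratic programs, which are computable exactly in polynomial time [11]. ∎

By [1], the solvability question therefore lies in the counting hierarchy. A polynomial-time test for it would simulate every polynomial-length decision procedure in exact rational arithmetic, and would solve the sum-of-square-roots problem in polynomial time.

## 5. Illustrations

**Example 5.1 (The dependence on $\varepsilon$ is optimal).** Take two parallel links with costs $1+v^2$ and $3$, demand $2$, and a trivial second city. The first link carries $\sqrt2$.

Starting from the input bits, $k$ operations produce only rationals whose denominators are at most $2^{O(2^k)}$. Every fraction $a/n\in[0,2]$ satisfies $|\sqrt2-a/n|\ge1/(4n^2)$. Accuracy $2^{-2^\ell}$ thus requires $\Omega(\ell)$ operations, which matches Theorem 4.1. For related lower bounds in nonlinear allocation, see [8].

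**Example 5.2 (A tiny residual does not indicate solvability).** The experiments in [12] stop when the residual

$$\mathrm{TOL}(x)=\tfrac12\|x-P_{C_0}(x-\tfrac12B_0x)\|_2^2+\tfrac12\|Fx-P_{C_1}(Fx-\tfrac12B_1Fx)\|_2^2$$

is small, where $P_{C_j}$ is the metric projection.

Use construction (b) in Theorem 4.2 with $p=4$, $q=0$ and $g=1$. The instance has $O(N)$ links and routes, its coefficients can be taken from a fixed finite set, and $\Gamma=\emptyset$.

Let $\bar x$ be the equilibrium from before the new link was added. Then $F\bar x$ is an exact equilibrium of the second city. In the first city, the one new route is cheaper than the used routes of its pair by

$$\zeta=t_*(1+u_{k_*})-t_*(1)=O(2^{-2^N}).$$

Raising its cost by $\zeta$ would make $\bar x$ an equilibrium. Since projections are nonexpansive,

$$\mathrm{TOL}(\bar x)\le\zeta^2/8\le2^{-2^N}$$

for all large $N$, although the problem has no solution.

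## 6. Conclusion

For the static two-city model with rational data and separable polynomial costs with nonnegative coefficients, checking the hypothesis $\Gamma\neq\emptyset$ is exactly as hard as PosSLP, up to polynomial-time Turing reductions. When the hypothesis holds, the minimum-norm solution can be computed with an operation count of optimal order $\log\log(1/\varepsilon)$.

The upper bounds count exact operations on possibly very long numbers, so they are not bounds on bit complexity. They apply at each point of a time grid with rational data. We have not classified solvability throughout a time interval, or the case of nonseparable monotone costs, to which Lemma 2.6 does not apply.
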